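# Linear-Time Bellman Updates for $L_\infty$-Constrained S-Rectangular Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration for a robust Markov decision process solves one max-min problem per state in each iteration. For S-rectangular $L_\infty$ ambiguity sets with $S$ states and $A$ actions, the best known exact algorithm needs $\mathcal O(SA\log(SA))$ time per state. We give a deterministic, exact algorithm that needs $\mathcal O(SA)$ time, which is optimal. It also allows weighted and asymmetric $L_\infty$ balls. For unweighted balls and state-action rewards, it updates all states in time proportional to the number of nonzero nominal probabilities, matching the non-robust update. Finally, we show that updating one state for $K\le SA$ different budgets has complexity $\Theta(SA\log(K+1))$, and that no method that lists all breakpoints along the homotopy path can run in linear time.

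## 1 Introduction

The transition probabilities of a Markov decision process (MDP) usually come from data, and a policy tuned to the estimates may perform badly on the true system. Robust MDPs (RMDPs) evaluate each policy against the least favorable model in an *ambiguity set* (Iyengar, 2005; Nilim and El Ghaoui, 2005). An S-rectangular set gives nature one budget per state to divide among the actions (Wiesemann, Kuhn, and Rustem, 2013). Dynamic programming remains valid for these sets, but each Bellman update becomes an optimization problem that couples the actions.

For sets defined by the unweighted $L_\infty$-norm, Behzadian, Petrik, and Ho (2021, Theorem 4.1) compute the update of one state in $\mathcal O(SA\log(SA))$ time. They trace nature's response to each action by a homotopy method and then search the resulting breakpoints. To our knowledge, this is still the fastest exact method. It leaves a logarithmic gap to the non-robust update, and a polynomial gap when the nominal model is sparse. It also does not cover the weighted balls used to obtain tighter guarantees from data (Behzadian, Russel, Petrik, and Ho, 2021).

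Our main contribution closes these gaps. We compute the update, an optimal randomized action, and worst-case probabilities in $\mathcal O(SA)$ time for arbitrary weights (Theorem 4.4). Table 1 summarizes the results.

| Task | Behzadian, Petrik, and Ho (2021) | This paper |
|---|---|---|
| One state, unweighted | $\mathcal O(SA\log(SA))$ | $\Theta(SA)$ |
| One state, weighted or asymmetric | not covered | $\Theta(SA)$ |
| One state, fixed randomized policy | not covered | $\mathcal O(SA)$ |
| One state, $K\le SA$ budgets | not considered | $\Theta(SA\log(K+1))$ |
| All states, unweighted, state-action rewards | $\mathcal O(S^2A\log(SA))$ | $\mathcal O(N)$ |

Table 1: Cost of exact Bellman updates. Here $N\le S^2A$ is the number of nonzero nominal probabilities.

Median-based search has a long history, and we borrow from it. Nature's response to one action with a *fixed* budget is a continuous knapsack problem (Givan, Leach, and Dean, 2000), which takes linear time (Balas and Zemel, 1980). Testing a weighted median of per-list pivots goes back to Johnson and Mizoguchi (1978). The closest algorithm is the linear-time projection onto the $\ell_{1,\infty}$ ball by Condat (2026), which tests a weighted median of row pivots and merges resolved rows into one affine function. Our search across actions follows the same scheme. In the projection problem, however, the breakpoints of a row are input entries. Nature's response has a second family of breakpoints, each of which is the root of its own equation in up to $S$ terms. Our main technical step is to count, bisect, and discard these breakpoints without computing them all.

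Other recent work addresses different questions. Ho, Petrik, and Wiesemann (2026) reduce S-rectangular updates to projections, with accuracy $\epsilon$ at the price of a factor $\log(1/\epsilon)$. Kumar et al. (2023) treat $L_p$ sets in which the non-negativity constraints play no role. Asadi et al. (2026a,b) and Zhong and Ye (2026) prove strongly polynomial bounds for SA-rectangular models with a fixed discount factor.

Section 2 fixes the model. Section 3 shows how to search the response function of one action, and Section 4 combines the actions. Section 5 gives the lower bounds. All proofs are in Appendix A.

*Notation:* Vectors are bold, $\Delta^n$ is the probability simplex in $\mathbb R^n$, and $\dot q$ is the right derivative of $q$. The bracket $[P]$ equals 1 if $P$ holds and 0 otherwise. Multisets are counted with multiplicity, and $\inf\emptyset=\infty$.

## 2 Preliminaries: Robust MDPs

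Consider an RMDP with $S$ states, $A$ actions, rewards $R_{s,a,i}$, and discount factor $\gamma\in(0,1)$. Fix a state $s$ and a value function $\boldsymbol v\in\mathbb R^S$, and put $z_{a,i}=R_{s,a,i}+\gamma v_i$. Each action has a nominal distribution $\bar{\boldsymbol p}_a$ and non-negative weight vectors $\boldsymbol\alpha_a,\boldsymbol\beta_a$. They define the ball

$$\mathcal B_a(\xi)=\{\boldsymbol p\in\Delta^S \mid -\xi\boldsymbol\alpha_a\le \boldsymbol p-\bar{\boldsymbol p}_a\le\xi\boldsymbol\beta_a\},\qquad \xi\ge0. \tag{1}$$

The unweighted $L_\infty$ ball has $\boldsymbol\alpha_a=\boldsymbol\beta_a=\mathbf 1$. Equal positive weight vectors give a weighted $L_\infty$ ball, and $\bar p_{a,i}=\beta_{a,i}=0$ forbids a transition.

Nature chooses radii $\xi_a\ge0$ whose sum is at most the *budget* $\kappa\ge0$, and distributions $\boldsymbol p_a\in\mathcal B_a(\xi_a)$. Following Ho, Petrik, and Wiesemann (2018), we use the *nature response function*

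$$q_a(\xi)=\min\{\boldsymbol z_a^{\mathsf T}\boldsymbol p\mid \boldsymbol p\in\mathcal B_a(\xi)\}. \tag{2}$$

The update for a randomized action $\boldsymbol d\in\Delta^A$ and the robust Bellman operator are

$$(\mathfrak T_{\boldsymbol d}\boldsymbol v)_s=\min_{\boldsymbol\xi\ge\mathbf 0,\ \mathbf 1^{\mathsf T}\boldsymbol\xi\le\kappa}\ \sum_a d_a\,q_a(\xi_a),\qquad (\mathfrak T\boldsymbol v)_s=\max_{\boldsymbol d\in\Delta^A}(\mathfrak T_{\boldsymbol d}\boldsymbol v)_s. \tag{3}$$

We allow action $a$ to be restricted to a list of $n_a\le S$ successors that contains the support of $\bar{\boldsymbol p}_a$. The input size is then $m=\sum_a n_a\le SA$.

Time is measured in the usual arithmetic model. The operations $+,-,\times,/$ and comparisons have unit cost, and real inputs affect the control flow only through comparisons. We use two deterministic linear-time routines on unsorted lists.

- **Weighted median** (Blum et al., 1973; Johnson and Mizoguchi, 1978). Given items with positive weights, find an item $y$ such that the items $\le y$ and the items $\ge y$ each carry at least half of the weight.
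- **Prefix search.** Given distinct ordered items with non-negative weights and a number $b$, find the first item whose cumulative weight is $\ge b$ (or $>b$), or report that there is none. To do so, compute the cumulative weight at the median item and recurse on the relevant half.

## 3 Searching the Nature Response Function in Linear Time

This section considers one action with $n$ successors and drops the subscript $a$. Section 3.1 identifies fewer than $2n$ *events* that include all breakpoints of $q$. Section 3.2 shows how to work on an interval at a cost that depends only on the number of events inside it.

For the analysis, number the successors so that $z_1\le\dots\le z_n$, breaking ties in a fixed way. The algorithms never compute this numbering. They only compare two successors, which takes constant time.

### 3.1 Events of the Response Function $q$

Successor $i$ can gain at most $\beta_i\xi$ and lose at most $c_i(\xi)=\min\{\alpha_i\xi,\bar p_i\}$. The only possible kink of $c_i$ is at $t_i=\bar p_i/\alpha_i$, where $t_i=\infty$ if $\alpha_i=0$. For $j=0,\dots,n$, define

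$$H_j(\xi)=\xi\sum_{i\le j}\beta_i-\sum_{i>j}c_i(\xi). \tag{4}$$

This is the mass that the first $j$ successors can absorb minus the mass that the others can release. For $j\ge1$ and $\xi\ge0$, let

$$\sigma_j=\inf\{\xi>0\mid H_j(\xi)\ge0\},\qquad \tau(\xi)=\min\{j\ge1\mid\sigma_j\le\xi\}.$$

The *events* are the numbers $t_i$ and $\sigma_i$ that lie in $(0,\infty)$, taken as a multiset. We write $w(I)$ for the number of events in an open interval $I$.

**Example 3.1.** *Let $\boldsymbol z=(0,1,2,3,4)$, $\bar{\boldsymbol p}=(0,0.45,0.4,0.1,0.05)$, and $\boldsymbol\alpha=\boldsymbol\beta=\mathbf 1$. The slopes of $q$ are $-6,-4,-3,-2,-1,0$, and they change at $0.05,\ 0.1,\ 0.15,\ 0.4,\ 1$. Three of these breakpoints are input entries. The other two are $\sigma_2=0.15$ and $\sigma_1=1$.*

The next lemma shows that we know the order of the numbers $\sigma_j$ before we know their values.

**Lemma 3.2.** *The following statements hold.*

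*(i) $\sigma_1\ge\dots\ge\sigma_n=0$. For $\xi>0$, we have $H_j(\xi)\ge0$ if and only if $\xi\ge\sigma_j$.*

*(ii) If $0<\sigma_j<\infty$, then $H_j(\xi)$ and $\xi-\sigma_j$ have the same sign for every $\xi>0$.*

*(iii) Let $\xi\ge0$ and $\tau=\tau(\xi)$. An optimal solution of (2) is $\bar{\boldsymbol p}+\boldsymbol x(\xi)$, where*

$$x_i(\xi)=\beta_i\xi\ \ (i<\tau),\qquad x_i(\xi)=-c_i(\xi)\ \ (i>\tau),\qquad x_\tau(\xi)=-\sum_{i\ne\tau}x_i(\xi).$$

Part (iii) is the weighted form of the structure found by Behzadian, Petrik, and Ho (2021), who call $\tau$ the *trader*. It gives the shape of $q$.

**Lemma 3.3.** *The function $q$ is continuous, convex, and non-increasing. It is affine on every open interval without events and is eventually equal to a constant $q(\infty)$. If $q(\xi)>q(\infty)$, then $\dot q(\xi)<0$.*

### 3.2 Search Algorithm

Let $I=(\ell,r)$ with $0\le\ell<r\le\infty$, and define

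$$j_0=\min\{i\mid\sigma_i<r\},\quad j_1=\tau(\ell),\quad \mathcal C=\{j_0,\dots,j_1\},\quad \mathcal L=\mathcal C\cup\{i\mid t_i\in I\}.$$

By Lemma 3.2(i), the trader stays in $\mathcal C$ on $[\ell,r)$, and $\sigma_i\in I$ exactly when $i\in\mathcal C\setminus\{j_1\}$. Therefore

$$w(I)=|\mathcal C|-1+|\{i\in\mathcal L\mid t_i\in I\}|,\qquad |\mathcal L|\le w(I)+1. \tag{5}$$

A successor outside $\mathcal L$ stays on one side of the trader and has no kink in $I$. Hence the following functions are affine on $[\ell,r)$:

$$X(\xi)=\sum_{i\notin\mathcal L}x_i(\xi),\qquad Y(\xi)=\boldsymbol z^{\mathsf T}\bar{\boldsymbol p}+\sum_{i\notin\mathcal L}z_i\,x_i(\xi).$$

The *summary* of $I$ consists of its endpoints, the unsorted list $\mathcal L$ with the members of $\mathcal C$ marked, and the coefficients of $X$ and $Y$.

**Lemma 3.4.** *The summary of $(0,\infty)$ can be built in $\mathcal O(n)$ time. Given the summary of $I=(\ell,r)$ with $w=w(I)$, each of the following takes $\mathcal O(w+1)$ time.*

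*(i) Restrict: build the summary of any nonempty open subinterval of $I$.*

*(ii) Evaluate: compute $\tau(\xi)$, $q(\xi)$, and $\dot q(\xi)$ for any $\xi\in[\ell,r)$.*

*(iii) Pivot: if $w\ge1$, find an event $e\in I$ such that at least $w/4$ events in $I$ are $\le e$ and at least $w/4$ are $\ge e$.*

The pivot operation relies on the order in Lemma 3.2(i). A median successor in $\mathcal C\setminus\{j_1\}$ owns a median of the events $\sigma_i\in I$, so only one root has to be computed.

Algorithm 1 turns these operations into a search. A *test* is a condition of the form $q(\xi)\le y$, $\dot q(\xi)\ge y$, or $\dot q(\xi)>y$. By Lemma 3.3, the points that pass a test form a closed half-line or the empty set.

---
**Algorithm 1** Search in one response function

1. **input:** a summary of $(\ell,r)$ and a test
2. **while** $w((\ell,r))\ge1$: find a pivot $e$; restrict to $(\ell,e)$ if $e$ passes the test, and to $(e,r)$ otherwise
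3. Evaluate $q(\ell)$ and $\dot q(\ell)$, which now determine $q$ on $[\ell,r)$
4. **return** the first point of $[\ell,r)$ that passes the test, or $r$ if there is none
---

**Theorem 3.5.** *Given the summary of $I=(\ell,r)$, Algorithm 1 returns the first point of $[\ell,r)$ that passes the test, or $r$ if there is none, in $\mathcal O(w(I)+1)$ time.*

A homotopy method visits the breakpoints one after another. Algorithm 1 computes only $\mathcal O(\log n)$ events, and its cost falls as the interval shrinks. The second property is what allows us to search all actions together.

## 4 Computing the S-Rectangular Bellman Operator in Optimal Time

### 4.1 Search Across Actions

Let $\underline u=\max_a q_a(\infty)$ and $\bar u=\max_a q_a(0)$. For $u\ge\underline u$, define

$$q_a^{-1}(u)=\min\{\xi\ge0\mid q_a(\xi)\le u\},\qquad \Psi(u)=\sum_a q_a^{-1}(u).$$

By Lemma 3.3, these functions are finite, continuous, and non-increasing, and $\Psi(\bar u)=0$. The following reduction to one variable is due to Ho, Petrik, and Wiesemann (2018, 2021). We prove it for our sets for completeness.

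**Lemma 4.1.** *Let $u^\star=\min\{u\ge\underline u\mid\Psi(u)\le\kappa\}$ and $\xi_a^\star=q_a^{-1}(u^\star)$. If $u^\star=\underline u$, let $\boldsymbol d^\star$ select an action with $q_a(\infty)=\underline u$. Otherwise, let $d_a^\star$ be proportional to $1/|\dot q_a(\xi_a^\star)|$ on the actions with $q_a(0)\ge u^\star$, and zero elsewhere. Then $(\boldsymbol d^\star,\boldsymbol\xi^\star)$ is a saddle point of (3), and $(\mathfrak T\boldsymbol v)_s=u^\star$.*

The *levels* of action $a$ are the number $q_a(0)$ and the numbers $q_a(e)$ for its events $e$. They form a multiset of size at most $2n_a$. For a nonempty interval $U=(u_{\min},u_{\max})\subseteq(\underline u,\bar u)$, let $W_a(U)$ count the levels of $a$ in $U$, and put

$$W(U)=\sum_aW_a(U),\qquad I_a(U)=\big(q_a^{-1}(u_{\max}),\ q_a^{-1}(u_{\min})\big).$$

We call action $a$ *live* if $W_a(U)>0$.

**Lemma 4.2.** *We have $W_a(U)=w_a(I_a(U))+[q_a(0)\in U]$. If $a$ is live, then $I_a(U)$ is nonempty. Otherwise, $q_a^{-1}$ is affine on the closure of $U$.*

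The *node* of $U$ stores the summary of $I_a(U)$ for each live action. It also stores one affine function $F$, the sum of $q_a^{-1}$ over all other actions.

To *split* a node, each live action proposes a level $u_a$. It proposes $q_a(e_a)$ for a pivot $e_a$ if $I_a(U)$ contains an event, and $q_a(0)$ otherwise. Let $\hat u$ be a weighted median of the proposals with weights $W_a(U)$. The children are the nodes of $(u_{\min},\hat u)$ and $(\hat u,u_{\max})$.

**Lemma 4.3.** *If $W(U)\ge1$, then $\hat u$, $\Psi(\hat u)$, and both children can be computed in $\mathcal O(W(U))$ time. The interval of each child contains at most $\frac{15}{16}W(U)$ levels.*

---
**Algorithm 2** Exact S-rectangular Bellman update

1. **input:** $(\boldsymbol z_a,\bar{\boldsymbol p}_a,\boldsymbol\alpha_a,\boldsymbol\beta_a)$ for all actions, and a budget $\kappa$
2. Compute $\underline u$, $\bar u$, and $\Psi(\underline u)$; **if** $\Psi(\underline u)\le\kappa$, **return** $\underline u$
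3. Build the node of $U=(\underline u,\bar u)$
4. **while** $W(U)\ge1$: split the node; move to $(u_{\min},\hat u)$ if $\Psi(\hat u)\le\kappa$, and to $(\hat u,u_{\max})$ otherwise
5. **return** the solution of $F(u)=\kappa$
---

We can now state the main result.

**Theorem 4.4.** *For arbitrary non-negative weights in (1), Algorithm 2 computes $(\mathfrak T\boldsymbol v)_s$ exactly in deterministic time $\mathcal O(m)$, and hence in time $\mathcal O(SA)$. An optimal randomized action and worst-case transition probabilities can be computed within the same bound.*

The theorem needs no preprocessing and does not assume that the entries of $\boldsymbol z_a$ are distinct.

### 4.2 Several Budgets, Fixed Policies, and Sparse Models

The nodes do not depend on $\kappa$. They therefore form a single search tree, which can be stored and expanded on demand, as in the deferred data structures of Karp, Motwani, and Raghavan (1988).

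**Theorem 4.5.** *The values $(\mathfrak T\boldsymbol v)_s$ for $K\le m$ budgets can be computed in total time $\mathcal O(m\log(K+1))$. The budgets may arrive one at a time, and $K$ need not be known.*

Policy iteration methods also need the update of a fixed policy. It follows from a similar search over slopes in place of levels.

**Theorem 4.6.** *For any $\boldsymbol d\in\Delta^A$, the value $(\mathfrak T_{\boldsymbol d}\boldsymbol v)_s$ and worst-case transition probabilities can be computed in $\mathcal O(m)$ time.*

Nominal models estimated from samples are often sparse, although nature may still move mass to any of the $S$ states. In the unweighted case, only a few of these states matter for each action.

**Corollary 4.7.** *Suppose that the balls are unweighted, the rewards depend only on the state and action, and the nominal probabilities are given as lists with $N$ nonzero entries in total. Then the entire vector $\mathfrak T\boldsymbol v$, a greedy policy, and worst-case probabilities in sparse form can be computed in $\mathcal O(N)$ time.*

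This is exactly the model of Behzadian, Petrik, and Ho (2021). With a bounded number of nominal successors per action, the bound for one iteration falls from $\mathcal O(S^2A\log(SA))$ to $\mathcal O(SA)$.

Asymmetric weights also capture an additional $L_1$ constraint of the type used by Bertsimas and Sim (2004).

**Corollary 4.8.** *Theorems 4.4–4.6 remain true if each ball (1) is intersected with $\{\boldsymbol p\mid\|\boldsymbol p-\bar{\boldsymbol p}_a\|_1\le2\Gamma_a\xi\}$ for given numbers $\Gamma_a\ge0$.*

Unit weights and $\Gamma_a=1/2$ give the unweighted $L_1$ ambiguity set.

## 5 Lower Bounds

The bounds in Theorems 4.4 and 4.5 cannot be improved in the model of Section 2. The proof is a leaf-counting argument for computation trees.

**Theorem 5.1.** *Let $S\ge4$ and $n=\lfloor S/2\rfloor$. The following hold even for unweighted balls, zero rewards, and one fixed value function.*

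*(i) Every deterministic algorithm that computes $(\mathfrak T\boldsymbol v)_s$ for $K$ budgets makes at least $(n-1)A\log_3(K+1)$ comparisons on some input. This remains true if the budgets are given in advance and sorted.*

*(ii) Every deterministic algorithm that lists the breakpoints of each $q_a$ in increasing order makes at least $A\log_3(n!)=\Omega(SA\log S)$ comparisons on some input.*

By part (ii), Theorem 4.4 could not have been obtained by tracing the full homotopy paths faster.

The hard instances have $q_a(\xi)=\sum_i\max\{y_{a,i}-\xi,0\}$. For them, $\Psi(u)=\kappa$ is the threshold equation of the projection onto the $\ell_{1,\infty}$ ball. Up to scaling, the problem of Condat (2026) is thus a special case of Theorem 4.4.

## 6 Conclusion

An exact Bellman update for weighted $L_\infty$-constrained S-rectangular RMDPs takes $\Theta(SA)$ time per state, and $K\le SA$ budgets take $\Theta(SA\log(K+1))$ time. In the unweighted model with state-action rewards, robustness costs only a constant factor per iteration, even for sparse nominal probabilities.

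These results concern operation counts. We have not implemented the algorithms, and sorting may well be faster on small instances. A natural next step is to add fixed upper bounds on individual probabilities. The trader can then move in both directions, so Lemma 3.2 no longer applies.

## A Technical Results and Proofs

### A.1 Proofs of Results in Section 3

*Proof of Lemma 3.2.* (i) Each $H_j$ is continuous and convex with $H_j(0)=0$. Thus $H_j(\xi)/\xi$ is non-decreasing on $(0,\infty)$, which gives the equivalence. The ordering follows from $H_j-H_{j-1}=\beta_j\xi+c_j(\xi)\ge0$ and $H_n\ge0$.

(ii) The function $H_j$ is negative on $(0,\sigma_j)$ and vanishes at $\sigma_j$. By convexity, it is positive afterwards.

(iii) A vector $\bar{\boldsymbol p}+\boldsymbol y$ is feasible exactly when $\mathbf 1^{\mathsf T}\boldsymbol y=0$ and $-c_i(\xi)\le y_i\le\beta_i\xi$ for all $i$. The case $\xi=0$ is trivial. For $\xi>0$, part (i) and $H_0\le0$ give $H_{\tau-1}(\xi)\le0\le H_\tau(\xi)$. Since

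$$x_\tau=\beta_\tau\xi-H_\tau(\xi)=-c_\tau(\xi)-H_{\tau-1}(\xi),$$

the vector $\boldsymbol x$ satisfies the constraints. For any $\boldsymbol y$ that satisfies them,

$$\boldsymbol z^{\mathsf T}(\boldsymbol y-\boldsymbol x)=\sum_i(z_i-z_\tau)(y_i-x_i)\ge0,$$

because both factors are non-positive for $i<\tau$ and non-negative for $i>\tau$. ∎

*Proof of Lemma 3.3.* The function $q$ is the finite optimal value of a linear program whose right-hand side is affine in $\xi$. It is therefore convex, continuous, and piecewise affine. It is non-increasing because the balls are nested.

On an open interval without events, $\tau$ is constant and every $c_i$ is affine, so $q$ is affine by Lemma 3.2(iii). Beyond the last event, $q$ is affine and bounded, hence constant. Finally, if $\dot q(\xi)=0$, convexity makes $\xi$ a minimizer, so $q(\xi)=q(\infty)$. ∎

*Proof of Lemma 3.4.* We begin with the summary of $(0,\infty)$. Let $\xi_0=\min(\{1\}\cup\{t_i\mid t_i>0\})$. Every $H_j$ is linear on $[0,\xi_0]$, so $\sigma_j=0$ exactly when $H_j(\xi_0)\ge0$. A prefix search with weights $\beta_i\xi_0+c_i(\xi_0)$ therefore finds $j_1$.

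If $\beta_i>0$ for some $i\le j$, then $H_j(\xi)\to\infty$ and $\sigma_j<\infty$. Otherwise $H_j$ is either identically zero or negative on $(0,\infty)$, so $\sigma_j\in\{0,\infty\}$. Hence $j_0=\min(\{j_1\}\cup\{i\mid\beta_i>0\})$. One scan now builds $\mathcal L$, $X$, and $Y$.

Now let the summary of $I$ be given. A successor outside $\mathcal L$ lies below $j_0$ or above $j_1$. Thus, for $j\in\mathcal C$ and $\xi\in I$,

$$H_j(\xi)=X(\xi)+\xi\sum_{i\in\mathcal L,\,i\le j}\beta_i-\sum_{i\in\mathcal L,\,i>j}c_i(\xi). \tag{6}$$

By (5), the sums have at most $w+1$ terms in total.

(i) Let $\xi\in I$. We have $\sigma_j>\xi$ for $j<j_0$, and $\sigma_{j_1}<\xi$. For $j\in\mathcal C\setminus\{j_1\}$, Lemma 3.2(ii) gives

$$\sigma_j\le\xi\iff H_j(\xi)\ge0,\qquad \sigma_j<\xi\iff H_j(\xi)>0.$$

By (6), $H_j(\xi)$ is a number independent of $j$ plus the prefix sum over $\mathcal C$ of the weights $\beta_i\xi+c_i(\xi)$. Prefix searches in $\mathcal C\setminus\{j_1\}$ thus find $\tau(\xi)$ and $\min\{j\mid\sigma_j<\xi\}$. If a search finds no index, the answer is $j_1$.

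Applying this to each changed endpoint gives the new indices $j_0',j_1'\in\mathcal C$. The new list is a subset of $\mathcal L$ and is found by a scan. For each removed successor, we add $x_i$ to $X$ and $z_ix_i$ to $Y$. Here $x_i=\beta_i\xi$ if $i<j_0'$, and $x_i=-c_i(\xi)$ if $i>j_1'$. Both are affine on the new interval.

(ii) We have $\tau(\ell)=j_1$, and part (i) finds $\tau=\tau(\xi)$ for $\xi\in I$. Lemma 3.2(iii) gives

$$q(\xi)=Y(\xi)-z_\tau X(\xi)+\sum_{i\in\mathcal L\setminus\{\tau\}}(z_i-z_\tau)\,x_i(\xi).$$

The trader is constant on $[\xi,\xi+\delta)$ for some $\delta>0$. Differentiating each term from the right therefore gives $\dot q(\xi)$.

(iii) One of the two kinds of events accounts for at least $w/2$ events in $I$, and (5) tells us which. A median of that kind is a valid pivot. For the events $t_i$, we compute it directly.

For the events $\sigma_i$, we select a median successor $j$ of $\mathcal C\setminus\{j_1\}$. By Lemma 3.2(i), $\sigma_j$ is a median of these events, and it remains to compute it. Equation (6) expresses $H_j$ on $I$ as an affine function minus at most $w$ terms $c_i$ with kinks in $I$. Evaluate this expression at a median kink. By Lemma 3.2(ii), the sign either identifies the kink as $\sigma_j$ or tells us on which side $\sigma_j$ lies. On that side, at least half of the remaining terms are affine, and we merge them into the affine part.

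Repeating this step takes $\mathcal O(w+1)$ time in total. Unless $\sigma_j$ has been found, we end with an affine formula for $H_j$ on an open interval containing $\sigma_j$. The formula changes sign there, so $\sigma_j$ is its unique root. ∎

*Proof of Theorem 3.5.* If $e$ passes the test, the required answer is the first passing point of $[\ell,e)$, or $e$ if there is none. If $e$ fails, so does every smaller point. In both cases the restriction preserves the answer. Each iteration takes $\mathcal O(w)$ time and leaves at most $3w/4$ events, so the costs form a geometric series. At the end, $q$ is affine on $[\ell,r)$, and the last two lines take constant time. ∎

### A.2 Proofs of Results in Section 4

*Proof of Lemma 4.1.* The vector $\boldsymbol\xi^\star$ is feasible and satisfies $q_a(\xi_a^\star)\le u^\star$ for all $a$. It therefore holds every $\boldsymbol d$ to at most $u^\star$. It remains to show that $\boldsymbol d^\star$ guarantees $u^\star$, which is immediate if $u^\star=\underline u$.

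Suppose that $u^\star>\underline u$. Continuity and minimality give $\Psi(u^\star)=\kappa$. The set $B=\{a\mid q_a(0)\ge u^\star\}$ is nonempty because $u^\star\le\bar u$, and $\xi_a^\star=0$ outside $B$. For $a\in B$, we have $q_a(\xi_a^\star)=u^\star>q_a(\infty)$, so $\dot q_a(\xi_a^\star)<0$. Thus $\boldsymbol d^\star$ is well defined, and $d_a^\star\dot q_a(\xi_a^\star)=-\theta$ on $B$ for a common $\theta>0$. By convexity, every feasible $\boldsymbol\xi$ satisfies

$$\sum_a d_a^\star q_a(\xi_a)\ge u^\star-\theta\sum_{a\in B}(\xi_a-\xi_a^\star)\ge u^\star.\qquad∎$$

*Proof of Lemma 4.2.* Let $\xi>0$. By definition, $q_a(\xi)>u_{\min}$ if and only if $\xi<q_a^{-1}(u_{\min})$. Also, $q_a(\xi)<u_{\max}$ if and only if $\xi>q_a^{-1}(u_{\max})$. Here the forward direction follows from continuity. The reverse direction holds because $u_{\max}>q_a(\infty)$ and $q_a$ decreases strictly until it reaches $q_a(\infty)$. Consequently,

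$$q_a(\xi)\in U\iff\xi\in I_a(U)\qquad(\xi>0). \tag{7}$$

This proves the formula for $W_a(U)$. If $a$ is live, then $I_a(U)$ contains either an event or, when $q_a(0)\in U$, all sufficiently small $\xi>0$.

Suppose that $a$ is not live. If $q_a(0)\le u_{\min}$, then $q_a^{-1}=0$ on $U$. Otherwise $q_a(0)\ge u_{\max}$, and $q_a$ maps $I_a(U)$ onto $U$. This map is affine by Lemma 3.3, and so is its inverse. Continuity extends the formula to the endpoints. ∎

*Proof of Lemma 4.3.* Write $W_a=W_a(U)$ and $w_a=w_a(I_a(U))$ for a live action. Its proposal $u_a$ lies in $U$ by (7) and Lemma 4.2. We claim that at least $W_a/8$ of its levels in $U$ are $\le u_a$ and at least $W_a/8$ are $\ge u_a$. If $w_a=0$, then $u_a$ is its only level in $U$. If $w_a\ge1$, the claim follows from Lemma 3.4(iii), the monotonicity of $q_a$, and $W_a\le w_a+1\le2w_a$.

The actions with $u_a\le\hat u$ carry at least half of the weight. Hence at least $W(U)/16$ levels in $U$ are $\le\hat u$. By symmetry, at least $W(U)/16$ are $\ge\hat u$. This proves the bound for both children.

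For each live action, $q_a^{-1}(\hat u)$ lies in the closure of $I_a(U)$, so Algorithm 1 finds it, working on a copy of the summary. Adding these numbers to $F(\hat u)$ gives $\Psi(\hat u)$. The point $q_a^{-1}(\hat u)$ cuts $I_a(U)$ into the intervals that belong to the two children. We restrict the summary to each nonempty part and count its levels by (5) and Lemma 4.2.

If the action is not live in a child, then $q_a^{-1}$ is affine there and its values at both endpoints are known. We add it to that child's copy of $F$. Each live action costs $\mathcal O(w_a+1)=\mathcal O(W_a)$ time, and the other actions are not touched. The weighted median also takes $\mathcal O(W(U))$ time, because there are at most $W(U)$ live actions. ∎

*Proof of Theorem 4.4.* For each action, build the summary of $(0,\infty)$. Algorithm 1 with the test $\dot q_a\ge0$ finds a point where $q_a=q_a(\infty)$. Once $\underline u$ is known, a second call finds $q_a^{-1}(\underline u)$. If $\Psi(\underline u)\le\kappa$, the output is correct by Lemma 4.1.

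Otherwise $\underline u<\bar u$. We have $I_a((\underline u,\bar u))=(0,q_a^{-1}(\underline u))$, and we build the first node by restriction, as in the proof of Lemma 4.3. All of this takes $\mathcal O(m)$ time.

The loop maintains $\Psi(u_{\min})>\kappa\ge\Psi(u_{\max})$. When it stops, $\Psi=F$ on the closure of $U$. Thus $F$ is not constant, and the solution of $F(u)=\kappa$ is $u^\star$. Initially $W(U)\le2m$, so Lemma 4.3 bounds the time of the loop by

$$\mathcal O\Big(\sum_{h\ge0}(15/16)^h\,m\Big)=\mathcal O(m).$$

One more search and evaluation per action give $\xi_a^\star$, $\dot q_a(\xi_a^\star)$, and the trader. Lemmas 4.1 and 3.2(iii) then give $\boldsymbol d^\star$ and the worst-case probabilities. ∎

*Proof of Theorem 4.5.* Run Algorithm 2 for each budget, but perform the initialization and each split only once and store the results, including $\Psi(\hat u)$. The intervals at depth $h$ are disjoint, so together they contain at most $2m$ levels. Each of them contains at most $2m(15/16)^h$ levels, and at most $K$ of them are split. All splits therefore cost

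$$\mathcal O\Big(m\sum_{h\ge0}\min\{1,K(15/16)^h\}\Big)=\mathcal O(m\log(K+1)).$$

Walking through stored nodes takes $\mathcal O(\log(m+1))$ time per budget. Since $\log(1+x)/x$ is decreasing, $K\log(m+1)\le m\log(K+1)$ for $K\le m$. ∎

*Proof of Theorem 4.6.* Assign radius zero to the actions with $d_a=0$ and discard them. For the others, $g_a=-d_a\dot q_a$ is a non-increasing, right-continuous step function that is eventually zero. Define

$$\xi_a^-(\theta)=\min\{\xi\ge0\mid g_a(\xi)\le\theta\}\ \ (\theta\ge0),\qquad \xi_a^+(\theta)=\min\{\xi\ge0\mid g_a(\xi)<\theta\}\ \ (0<\theta\le\infty).$$

For finite $\theta>0$, the minimizers of $d_aq_a(\xi)+\theta\xi$ form the interval $[\xi_a^-(\theta),\xi_a^+(\theta)]$. Suppose that

$$\sum_a\xi_a^-(\theta)\le\kappa\le\sum_a\xi_a^+(\theta). \tag{8}$$

Then one pass selects radii in these intervals that sum to $\kappa$, and they are optimal by Lagrangian sufficiency. If $\kappa=0$, the zero vector is optimal. If $\sum_a\xi_a^-(0)\le\kappa$, the radii $\xi_a^-(0)$ are optimal. We exclude these two cases and search for a $\theta$ that satisfies (8).

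We maintain $\theta_{\min}<\theta_{\max}$, initially $0$ and $\infty$. With $\ell_a=\xi_a^+(\theta_{\max})$ and $r_a=\xi_a^-(\theta_{\min})$, the invariant is $\sum_a\ell_a<\kappa<\sum_ar_a$. Note that

$$[\ell_a,r_a)=\{\xi\ge0\mid\theta_{\min}<g_a(\xi)<\theta_{\max}\}. \tag{9}$$

In this proof, call $a$ live if $\ell_a<r_a$. A live action keeps the summary of $(\ell_a,r_a)$ and has weight $w_a+1$, where $w_a$ counts the events in that interval. For the other actions, we keep only the sum of the numbers $\ell_a=r_a$.

In each round, a live action lets $e_a$ be a pivot if $w_a\ge1$, and $e_a=\ell_a$ otherwise. Let $\theta\in(\theta_{\min},\theta_{\max})$ be a weighted median of the numbers $g_a(e_a)$. Both $\xi_a^-(\theta)$ and $\xi_a^+(\theta)$ lie in $[\ell_a,r_a]$, so Algorithm 1 finds them for the live actions. If (8) holds, we stop. If its left inequality fails, we set $\theta_{\min}=\theta$. If its right inequality fails, we set $\theta_{\max}=\theta$. Both updates preserve the invariant, and we restrict the summaries accordingly. A round takes time linear in the total weight.

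After an update, actions carrying at least half of the weight have $g_a(e_a)\notin(\theta_{\min},\theta_{\max})$. By (9), the new interval of such an action excludes $e_a$. If $w_a\ge1$, the action loses at least $w_a/4\ge(w_a+1)/8$ events. If $w_a=0$, then $g_a$ was constant on $[\ell_a,r_a)$, and the action ceases to be live. The total weight thus falls by a factor of $15/16$ or better.

The weight starts at no more than $2m$, and the invariant keeps it positive. Hence the search stops with (8) after $\mathcal O(m)$ work. Lemma 3.2(iii) gives the probabilities. ∎

*Proof of Corollary 4.7.* Order the states by $v_i$, breaking ties by index. Every vector $\boldsymbol z_a$, at every state, is non-decreasing in this order. Consider a state-action pair whose nominal distribution has $\nu$ nonzero entries. Then

$$H_\nu(\xi)=\nu\xi-\sum_{i>\nu}\min\{\xi,\bar p_i\}\ge0,$$

so $\tau(\xi)\le\nu$ for all $\xi$. The optimal distribution in Lemma 3.2(iii) is therefore supported on the nominal support and the first $\nu$ states. Restricting the action to any list that contains these states leaves $q_a$ unchanged.

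By repeated selection on prefixes of geometrically decreasing length, arrange the states in an array whose first $2^h$ entries are the first $2^h$ states of the order, for every $2^h\le S$. Record the position of each state. This is done once and takes $\mathcal O(S)$ time.

For each pair, use the nominal support together with the array prefix of length $\min\{S,2^{\lceil\log_2\nu\rceil}\}$. The recorded positions identify duplicates. The list has at most $3\nu$ entries and takes $\mathcal O(\nu)$ time to build. Applying Theorem 4.4 at every state gives total time $\mathcal O(S+N)=\mathcal O(N)$. ∎

*Proof of Corollary 4.8.* Fix an action and let $B_j=\sum_{i\le j}\beta_i$. Define $\boldsymbol\beta'$ by its prefix sums $\min\{\Gamma,B_j\}$. One prefix search and one scan compute it. We show that the ball (1) with weights $(\boldsymbol\alpha,\boldsymbol\beta')$ is contained in the intersected ball and has the same response function. The corollary then follows.

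Containment holds because $\boldsymbol\beta'\le\boldsymbol\beta$, $\mathbf 1^{\mathsf T}\boldsymbol\beta'\le\Gamma$, and the $L_1$-norm of a vector with zero sum is twice the sum of its positive part.

Conversely, let $\bar{\boldsymbol p}+\boldsymbol x$ lie in the intersected ball. Split $\boldsymbol x=\boldsymbol x^+-\boldsymbol x^-$ into its positive and negative parts, and let $M=\mathbf 1^{\mathsf T}\boldsymbol x^+\le\xi\min\{\Gamma,B_n\}$. Let $y_i$ be the length of $[\xi B_{i-1},\xi B_i]\cap[0,M]$. Then $\mathbf 0\le\boldsymbol y\le\xi\boldsymbol\beta'$ and $\mathbf 1^{\mathsf T}\boldsymbol y=M$.

The prefix sums $\min\{M,\xi B_j\}$ of $\boldsymbol y$ are at least those of $\boldsymbol x^+$. Since $\boldsymbol z$ is non-decreasing, summation by parts gives $\boldsymbol z^{\mathsf T}\boldsymbol y\le\boldsymbol z^{\mathsf T}\boldsymbol x^+$. Hence $\bar{\boldsymbol p}+\boldsymbol y-\boldsymbol x^-$ lies in the smaller ball and has no larger objective value. ∎

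### A.3 Proofs of Results in Section 5

**Lemma A.1.** *Suppose that a map agrees with each of $M$ distinct linear maps on some nonempty open set of inputs. Then any deterministic algorithm that computes it makes at least $\log_3M$ comparisons on some input.*

*Proof.* An algorithm that makes at most $D$ comparisons has at most $3^D$ execution paths. Along each path, the output is a fixed rational map of the input. For each of the $M$ open sets, some path is followed on a subset of positive measure. Its rational map agrees with the corresponding linear map on that subset, and hence identically. Distinct linear maps thus need distinct paths, so $3^D\ge M$. ∎

*Proof of Theorem 5.1.* In this proof, states keep their original labels. Let $v_i=1/\gamma$ for $i\le n$ and $v_i=0$ otherwise. Let $\bar p_{a,i}=y_{a,i}\in(0,1/n)$ for $i\le n$, and place the remaining mass on state $S$. The first $n$ states release at most $n\xi$ mass, which the other $S-n\ge n$ states can absorb. Therefore

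$$q_a(\xi)=\sum_{i\le n}\max\{y_{a,i}-\xi,0\},\qquad\underline u=0.$$

(i) We treat the numbers $y_{a,i}$ and the budgets as the input. Let $\epsilon=1/(4n)$ and $\mu_k=k\epsilon/(K+1)$ for $k=0,\dots,K+1$. Choose arbitrary labels $\chi_{a,i}\in\{0,\dots,K\}$ for all actions $a$ and all $i=2,\dots,n$.

For each action, set $b_1=0$ and pick distinct numbers $b_i\in(\mu_{\chi_{a,i}},\mu_{\chi_{a,i}+1})$ for $i\ge2$. Let $\pi$ be the permutation with $b_{\pi(1)}<\dots<b_{\pi(n)}$, and define

$$y_{a,\pi(1)}=2\epsilon,\qquad y_{a,\pi(h+1)}=y_{a,\pi(h)}-\frac{b_{\pi(h+1)}-b_{\pi(h)}}{h}.$$

These numbers lie in $(\epsilon,2\epsilon]$, so they are admissible and $q_a(0)>\epsilon$. The slope of $q_a$ between $y_{a,\pi(h+1)}$ and $y_{a,\pi(h)}$ is $-h$. Hence $q_a(y_{a,i})=b_i$.

Take $\kappa_k=\Psi(\mu_k)$ for $k=1,\dots,K$. The function $\Psi$ decreases strictly where it is positive. Thus $\kappa_1>\dots>\kappa_K>0$, and the Bellman value for $\kappa_k$ is $\mu_k$. The radius $q_a^{-1}(\mu_k)$ is positive and differs from every $y_{a,i}$. The entries that exceed it are indexed by

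$$D_{a,k}=\{1\}\cup\{i\ge2\mid\chi_{a,i}<k\}.$$

The value and the radii are therefore the unique solution of the linear system

$$\sum_{i\in D_{a,k}}(y_{a,i}-\xi_a)=u\ \ \text{for all }a,\qquad\sum_a\xi_a=\kappa_k.$$

After a small perturbation of the input, the solution of this system still has $u>0$, $\xi_a>0$, and $\{i\mid y_{a,i}>\xi_a\}=D_{a,k}$. It then still satisfies $\xi_a=q_a^{-1}(u)$ and $\Psi(u)=\kappa_k$, so $u$ is still the Bellman value. On a neighborhood of the constructed input, the $k$-th output is thus

$$\Big(\sum_a\frac1{|D_{a,k}|}\sum_{i\in D_{a,k}}y_{a,i}-\kappa_k\Big)\Big/\sum_a\frac1{|D_{a,k}|}.$$

The coefficient of $y_{a,i}$ is nonzero exactly when $i\in D_{a,k}$. The $K$ linear formulas therefore determine all labels. We obtain $(K+1)^{(n-1)A}$ distinct linear maps, and Lemma A.1 proves the claim.

(ii) When $y_{a,1},\dots,y_{a,n}$ are distinct, they are exactly the breakpoints of $q_a$. Listing them in order for every action realizes $(n!)^A$ distinct coordinate permutations, each on a nonempty open set. Lemma A.1 completes the proof. ∎
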